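\documentclass[11pt]{article}
\usepackage[top=2.5cm,bottom=2.5cm,left=3cm,right=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\inner}[1]{\left\langle #1 \right\rangle}
\newcommand{\norm}[1]{\left\Vert #1\right\Vert}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Rn}{\mathbb{R}^n}
\newcommand{\B}{\mathbb{B}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\conv}{\mathrm{conv}}
\newcommand{\dist}{\mathrm{dist}}

\newtheorem{theo}{Theorem}[section]
\newtheorem{lem}[theo]{Lemma}
\newtheorem{prop}[theo]{Proposition}
\newtheorem{coro}[theo]{Corollary}
\newtheorem{defin}[theo]{Definition}
\newtheorem{assumpt}[theo]{Assumption}
\numberwithin{equation}{section}

\title{A Short Proof that Learning-rate-free Momentum SGD with Reshuffling
Converges in Nonsmooth Nonconvex Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

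\begin{document}
\maketitle

\begin{abstract}
In this paper, we give a short proof of the convergence theorem of Hu, Xiao, Liu
and Toh for learning-rate-free momentum stochastic gradient descent (SGD) with
reshuffling. The theorem concerns finite sums of path-differentiable functions
with the weak Sard property. It states that if the iterates are bounded, then
their cluster points are stationary and the function values converge. Our proof
works with one epoch at a time and treats vanishing and non-vanishing learning
rates together. It needs no additional assumption and invokes no theorem on
stochastic approximation or differential inclusions. Its only tools are the
Arzel\`a--Ascoli theorem and calculus for Lipschitz curves.
\end{abstract}

\section{Introduction}

This paper is concerned with the finite-sum problem
\begin{equation}
\tag{UOP}\label{Prob}
\min_{x\in\Rn}\quad f(x):=\frac1N\sum_{i=1}^N f_i(x),
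\end{equation}
whose components $f_i$ are locally Lipschitz but need be neither smooth nor
convex. The training of a ReLU network is the standard example. The generalized
gradients that automatic differentiation returns for such functions are
described by the \emph{conservative fields} of Bolte and Pauwels \cite{BP}.

Learning-rate-free methods, such as DoG \cite{DoG} and DoWG \cite{DoWG}, compute
their learning rates from the run itself. Hu, Xiao, Liu and Toh \cite{HXLT}
combined rules of this kind with heavy-ball momentum in the scheme
\begin{equation}
\tag{LFSGD}\label{LFSGD}
\left\{
\begin{aligned}
&S_k=\varepsilon_0+\sum_{i=1}^k\tau_i\norm{m_i}^2,\qquad
 \eta_k=\frac{\mu_k}{\sqrt{S_k}},\\
&m_{k+1}=\beta m_k+(1-\beta)g_k,\\
&x_{k+1}=x_k-\eta_k m_{k+1}.
\end{aligned}
\right.
\end{equation}
The data are $x_0,m_0\in\Rn$, $\varepsilon_0>0$ and a constant $\beta\in[0,1)$.
The vector $g_k$ is an approximate generalized gradient of one component
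$f_{i_k}$ at $x_k$, and each epoch of $N$ iterations visits every component once.
The main theorem of \cite{HXLT}, restated below as Theorem~\ref{Thm_main},
asserts that a bounded run has only stationary cluster points and that
$\{f(x_k)\}$ converges.

Results of this type are usually obtained by the ODE method, which compares the
iterates with the trajectories of a differential inclusion
\cite{KY,BHS,DR,DDKL}. The method has been applied to reshuffling without momentum
\cite{Pauwels}, and to momentum parameters that tend to one \cite{Le}. For
reshuffling with constant momentum, Josz and Lai \cite{JL} prove stability under
small constant learning rates, while Qiu, Ma and Milzarek \cite{QMM} prove
convergence for smooth components. These results do not cover \eqref{LFSGD}. Its
learning rates need not be monotone or tend to zero, and on a bounded run they
are never square summable, as \cite[Assumption A]{DDKL} would require.

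To our knowledge, the only available proof of the theorem is that of \cite{HXLT}.
It gives one argument for $\liminf_k\eta_k>0$ and another for $\eta_k\to0$. The
latter groups the epochs into blocks whose lengths slowly tend to infinity,
expands the momentum as a truncated geometric sum, and averages the delayed
gradients over each block. It then appeals to the theory of Bena\"im, Hofbauer
and Sorin \cite{BHS}. Table~\ref{Table} lists what replaces each of these steps.

\begin{table}[t]
\small\centering
\begin{tabular}{l|ll}\hline
 & Proof in \cite[Section 3.2]{HXLT} & This paper\\\hline
$\eta_k\to0$ and $\eta_k\not\to0$ & two convergence arguments & one argument\\
Averaging window & blocks of unbounded length & one epoch\\
Momentum & truncated geometric expansion & one identity\\
Passage to stationarity when $\eta_k\to0$ & quoted from \cite{BHS} & proved directly\\
Lemmas and propositions & eleven & three\\\hline
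\end{tabular}
\caption{The two proofs of Theorem~\ref{Thm_main}.}
\label{Table}
\end{table}

\paragraph{Motivations}
Our starting point is that the limit of $\eta_k$ is irrelevant. What matters is
that
\begin{equation}\label{Eq_three}
\sum_{k\ge0}\eta_k=+\infty,\qquad \frac{\eta_{k+1}}{\eta_k}\to1,\qquad
x_{k+1}-x_k\to0.
\end{equation}
Both limits follow from the scalar fact $S_{k+1}/S_k\to1$. Under
\eqref{Eq_three}, the points $(x_k-\beta x_{k-1})/(1-\beta)$ stay close to the
iterates and make one approximate subgradient step for $f$ per epoch. Long blocks
are therefore unnecessary.

\paragraph{Contributions}
We prove the full statement of \cite[Theorem 3.3]{HXLT} from the definition of a
conservative field. The simplification has two sources. The first is the
reduction to \eqref{Eq_three}. The second is a stationarity test,
Proposition~\ref{Prop_test}, which gives both conclusions of the theorem and
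takes the place of the theory in \cite{BHS}. The same proof applies to any
positive learning rates for which \eqref{Eq_three} holds.

Several devices are borrowed. The extrapolated points are a classical tool for
the heavy-ball method \cite{GFJ}. Their use at the ends of epochs appears in
\cite[Section 3.2]{QMM}, and the same telescoping occurs in \cite{JL}. Pauwels
\cite{Pauwels} uses learning rates that are asymptotically equal within an
epoch. Taking limits of shifted interpolations is the basic idea of the ODE
method, and identifying the limit through difference quotients is a classical
argument \cite[\S7]{Filippov}. Our last step is a shortened form of the
non-escape argument in \cite[Section 3.3]{DDKL}, which follows \cite{KY,DR}; see
\cite[Lemma 4]{BLMP} for a related use of crossing times. Everything we need
from these sources is proved below.

\paragraph{Organization}
Section 2 fixes the notation and records two consequences of the definition of a
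conservative field. Section 3 states and proves the theorem. Section 4 applies
the proof to three concrete methods, and Section 5 concludes.

\section{Preliminaries}

\subsection{Basic notations}
We write $[N]=\{1,\dots,N\}$. The space $\Rn$ carries the Euclidean inner product
and norm, $\B_r(x)$ is the closed ball of radius $r$ about $x$, and
$\B_r=\B_r(0)$. Sums of sets are Minkowski sums. The $j$-th \emph{epoch} is
$E_j=\{jN,\dots,(j+1)N-1\}$. A \emph{cluster point} of a curve
$w:[0,+\infty)\to\Rn$ is a limit of $w(s_l)$ along some sequence $s_l\to+\infty$.

\subsection{Nonsmooth analysis and conservative field}
We use the notion from \cite{BP} in the form adopted in \cite{HXLT}.

\begin{defin}\label{Def_cons}
A set-valued mapping $\D:\Rn\rightrightarrows\Rn$ is a conservative field for a
locally Lipschitz function $\phi:\Rn\to\R$ if it has closed graph, is bounded on
compact sets, and satisfies
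\[
\phi(\gamma(1))=\phi(0)+\int_0^1\sup_{v\in\D(\gamma(t))}\inner{v,\dot\gamma(t)}
\,\mathrm{d}t
\]
for every absolutely continuous $\gamma:[0,1]\to\Rn$ with $\gamma(0)=0$. In that
case $\phi$ is called path-differentiable.
\end{defin}

The values of such a field are compact. They are also nonempty, because $\gamma$
may pause at any point. Inexact evaluations of $\D$ are modelled by the sets
\[
\D^\delta(x):=\{v\in\Rn:\ \dist(v,\D(y))\le\delta\text{ for some }
y\in\B_\delta(x)\},\qquad \delta\ge0.
\]

We need two standard facts. First, for each $x\in\Rn$ and $\varepsilon>0$,
\begin{equation}\label{Eq_usc}
\D^{\delta}(x)\subseteq\D(x)+\B_\varepsilon\qquad
\text{for all sufficiently small }\delta>0.
\end{equation}
Otherwise there are $v_l\in\D^{1/l}(x)$ with $\dist(v_l,\D(x))>\varepsilon$.
These vectors are bounded, and their cluster points lie in $\D(x)$ because the
graph is closed. This is a contradiction.

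Second, every Lipschitz curve $\gamma:[0,h]\to\Rn$ satisfies
\begin{equation}\label{Eq_path}
\phi(\gamma(0))-\phi(\gamma(h))
=\int_0^h\max_{v\in\D(\gamma(t))}\inner{v,-\dot\gamma(t)}\,\mathrm{d}t.
\end{equation}
To see this, apply Definition~\ref{Def_cons} to the segment from $0$ to
$\gamma(h)$, then to that segment followed by $\gamma$ run backwards, and
subtract. Rescaling time does not change the integrals, as the integrand is
positively homogeneous in the velocity.

\section{Convergence Analysis}

We state the theorem in Section 3.1 and prove it in Section 3.2. Section 3.3
records which hypotheses the proof actually uses.

\subsection{Basic assumptions and main result}
The following hypotheses are those of \cite[Assumptions 3.1 and 3.2]{HXLT}.

\begin{assumpt}\label{Ass_f}
\leavevmode
\begin{enumerate}
\item Every $f_i$ is locally Lipschitz and has a conservative field $\D_{f_i}$.
\item With $\D_f(x):=\conv\big(\frac1N\sum_{i=1}^N\D_{f_i}(x)\big)$, the set
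$\{f(x):0\in\D_f(x)\}$ contains no nonempty open interval.
\item $\inf_{\Rn}f>-\infty$.
\end{enumerate}
\end{assumpt}

We call $x$ \emph{stationary} if $0\in\D_f(x)$. Item (2) is the weak Sard
property. Each set $\D_f(x)$ is compact and convex. The maximum of a linear form
is additive over Minkowski sums and is unchanged by taking convex hulls.
Averaging over $i$ therefore shows that \eqref{Eq_path} holds for the pair
$(f,\D_f)$.

\begin{assumpt}\label{Ass_alg}
\leavevmode
\begin{enumerate}
\item $\{i_k:k\in E_j\}=[N]$ for every $j\ge0$.
\item $\sup_k\norm{x_k}<+\infty$.
\item For every $k\ge0$ we have $0<\mu_k\le\mu_{k+1}$, $0<\tau_k\le\tau_{k+1}$ and
$\max\{\mu_k,\tau_k\}\le\max_{0\le i\le k}\psi(x_i)$, where $\psi:\Rn\to\R_+$ is
a fixed locally bounded function.
\item $g_k\in\D_{f_{i_k}}^{\delta_k}(x_k)$ for every $k\ge0$, where
$0\le\delta_k\to0$.
\end{enumerate}
\end{assumpt}

By items (2) and (4), $\{g_k\}$ is bounded. So is $\{m_k\}$, since $m_{k+1}$ is a
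convex combination of $m_k$ and $g_k$. By items (2) and (3), $\{\mu_k\}$ and
$\{\tau_k\}$ have finite positive limits.

\begin{theo}[{\cite[Theorem 3.3]{HXLT}}]\label{Thm_main}
Under Assumptions \ref{Ass_f} and \ref{Ass_alg}, the iterates of \eqref{LFSGD}
have convergent values $f(x_k)$, and $0\in\D_f(\bar x)$ for each cluster point
$\bar x$ of $\{x_k\}$.
\end{theo}

\subsection{Proof for Theorem \ref{Thm_main}}
Both assumptions are in force throughout this subsection. The first lemma is the
only place where the formula for $\eta_k$ is used.

\begin{lem}\label{Le_rates}
The three properties in \eqref{Eq_three} hold.
\end{lem}
\begin{proof}
The increments $S_{k+1}-S_k=\tau_{k+1}\norm{m_{k+1}}^2$ are nonnegative and
bounded. Hence $S_k=O(k)$, and $\sum_k\eta_k\ge\mu_0\sum_kS_k^{-1/2}=+\infty$.
Moreover $a_k:=(S_{k+1}-S_k)/S_k\to0$, because either $S_k\to+\infty$ or $S_k$ has
a finite positive limit. Therefore
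\[
\frac{\eta_{k+1}}{\eta_k}=\frac{\mu_{k+1}}{\mu_k\sqrt{1+a_k}}\to1,
\qquad
\norm{x_{k+1}-x_k}^2=\frac{\mu_k^2}{\tau_{k+1}}\,a_k\to0.\qedhere
\]
\end{proof}

The second lemma removes the momentum and the reshuffling.

\begin{lem}\label{Le_curve}
There is a bounded, Lipschitz, piecewise affine curve $w:[0,+\infty)\to\Rn$ that
has the same cluster points as $\{x_k\}$ and the following property. For every
$x\in\Rn$ and $\varepsilon>0$ there are $r>0$ and $T\ge0$ such that, except at
the breakpoints of $w$,
\begin{equation}\label{Eq_slope}
t\ge T,\quad w(t)\in\B_r(x)\qquad\Longrightarrow\qquad
-\dot w(t)\in\D_f(x)+\B_\varepsilon.
\end{equation}
\end{lem}
\begin{proof}
For $k\ge1$ put $z_k:=x_k+\frac{\beta}{1-\beta}(x_k-x_{k-1})$. The update rules
give
\begin{equation}\label{Eq_z}
z_{k+1}-z_k=\frac{-\eta_km_{k+1}+\beta\eta_{k-1}m_k}{1-\beta}
=-\eta_kg_k+\frac{\beta}{1-\beta}(\eta_{k-1}-\eta_k)m_k.
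\end{equation}
By \eqref{Eq_three}, the ratios $\eta_k/\eta_{jN}$ and $\eta_{k-1}/\eta_{jN}$
tend to $1$ as $j\to+\infty$, uniformly over the $N$ indices $k\in E_j$. Since
$g_k$ and $m_k$ are bounded, summing \eqref{Eq_z} over $E_j$, $j\ge1$, yields
\begin{equation}\label{Eq_epoch}
\frac{z_{jN}-z_{(j+1)N}}{N\eta_{jN}}=\frac1N\sum_{k\in E_j}g_k+e_j,
\qquad e_j\to0.
\end{equation}

Set $t_1=0$ and $t_{j+1}=t_j+N\eta_{jN}$. Then $t_j\to+\infty$, because
$N\eta_{jN}\sim\sum_{k\in E_j}\eta_k$ and $\sum_k\eta_k=+\infty$. Let
$w(t_j)=z_{jN}$, and let $w$ be affine on each $[t_j,t_{j+1}]$. On
$(t_j,t_{j+1})$ the vector $-\dot w$ equals \eqref{Eq_epoch}, so $w$ is
Lipschitz. From $x_{k+1}-x_k\to0$ we get $z_k-x_k\to0$, and hence
\[
\Delta_j:=\max\{\norm{w(t)-x_k}:\ t\in[t_j,t_{j+1}],\ k\in E_j\}\to0.
\]
Thus $w$ is bounded and has the same cluster points as $\{x_k\}$.

Given $x$ and $\varepsilon$, use \eqref{Eq_usc} to choose $r>0$ with
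$\D_{f_i}^{2r}(x)\subseteq\D_{f_i}(x)+\B_{\varepsilon/2}$ for all $i\in[N]$.
Choose $J$ so that $\Delta_j+\max_{k\in E_j}\delta_k\le r$ and
$\norm{e_j}\le\varepsilon/2$ for $j\ge J$, and put $T=t_J$. Suppose that
$t\in(t_j,t_{j+1})$ with $j\ge J$, and that $w(t)\in\B_r(x)$. For every
$k\in E_j$ we then have $\norm{x_k-x}+\delta_k\le2r$, so
\[
g_k\in\D_{f_{i_k}}^{2r}(x)\subseteq\D_{f_{i_k}}(x)+\B_{\varepsilon/2}.
\]
Each component occurs exactly once in the epoch. Hence the right-hand side of
\eqref{Eq_epoch} lies in $\D_f(x)+\B_\varepsilon$.
\end{proof}

We now fix this curve $w$. The next proposition says that a cluster point is
stationary if $f$ fails to decrease after the visits of $w$ near it.

\begin{prop}\label{Prop_test}
Suppose that $s_l\to+\infty$, $w(s_l)\to\bar x$, and
$\liminf_{l}f(w(s_l+h))\ge f(\bar x)$ for some $h>0$. Then $0\in\D_f(\bar x)$.
\end{prop}
\begin{proof}
Let $M>0$ be a Lipschitz constant of $w$. By the Arzel\`a--Ascoli theorem, we may
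pass to a subsequence along which $w(s_l+\cdot)$ converges uniformly on $[0,h]$
to a Lipschitz curve $\gamma$. Then $\gamma(0)=\bar x$ and
$f(\gamma(h))\ge f(\gamma(0))$. We claim that
\begin{equation}\label{Eq_incl}
-\dot\gamma(t)\in\D_f(\gamma(t))
\end{equation}
at every $t\in[0,h)$ where the right derivative $\dot\gamma(t)$ exists.

Given $\varepsilon>0$, take $r$ and $T$ from Lemma~\ref{Le_curve} for
$x=\gamma(t)$, and let $0<u\le\min\{h-t,\,r/(2M)\}$. For large $l$ we have
$s_l\ge T$ and $\norm{w(s_l+t)-\gamma(t)}\le r/2$, so $w$ stays in
$\B_r(\gamma(t))$ on $[s_l+t,s_l+t+u]$. The set $\D_f(\gamma(t))+\B_\varepsilon$
is compact and convex, so averaging \eqref{Eq_slope} over this interval gives
\[
\frac{w(s_l+t)-w(s_l+t+u)}{u}\in\D_f(\gamma(t))+\B_\varepsilon.
\]
Letting $l\to+\infty$, then $u\downarrow0$, and then $\varepsilon\downarrow0$
proves \eqref{Eq_incl}.

A Lipschitz curve is differentiable almost everywhere, so \eqref{Eq_path} and
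\eqref{Eq_incl} give
\[
0\ge f(\gamma(0))-f(\gamma(h))
=\int_0^h\max_{v\in\D_f(\gamma(t))}\inner{v,-\dot\gamma(t)}\,\mathrm{d}t
\ge\int_0^h\norm{\dot\gamma(t)}^2\,\mathrm{d}t.
\]
Hence $\gamma$ is constant, and \eqref{Eq_incl} at $t=0$ reads
$0\in\D_f(\bar x)$.
\end{proof}

\begin{proof}[Proof for Theorem \ref{Thm_main}]
The function $F:=f\circ w$ is bounded and has a Lipschitz constant $L>0$, since
$f$ is Lipschitz on a ball containing the range of $w$. Suppose that
\[
\liminf_{t\to+\infty}F(t)<c<\limsup_{t\to+\infty}F(t),
\]
and pick $h>0$ with $c+Lh<\limsup_{t\to+\infty}F(t)$. For each $l$ there are
times $l\le p_l<q_l$ with $F(p_l)<c$ and $F(q_l)>c+Lh$. Let $s_l$ be the last
time in $[p_l,q_l]$ at which $F=c$. Then $F\ge c$ on $[s_l,q_l]$, and
$q_l-s_l>h$ by the Lipschitz bound. Thus $F(s_l+h)\ge c$. Along a subsequence,
$w(s_l)$ tends to a point $\bar x$ with $f(\bar x)=c$, and $\bar x$ is stationary
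by Proposition~\ref{Prop_test}. If $F$ had no limit, such values $c$ would fill
an open interval, contrary to Assumption~\ref{Ass_f}(2). Hence $F$ tends to a
limit $f^*$.

Now let $\bar x$ be any cluster point of $\{x_k\}$, and choose $s_l\to+\infty$
with $w(s_l)\to\bar x$. Then $f(\bar x)=f^*=\lim_lF(s_l+1)$, so
Proposition~\ref{Prop_test} with $h=1$ gives $0\in\D_f(\bar x)$. Finally,
$\{x_k\}$ is bounded and $f$ equals $f^*$ at all its cluster points, so
$f(x_k)\to f^*$.
\end{proof}

\subsection{Remarks on the assumptions}
The lower bound in Assumption~\ref{Ass_f}(3) was never used, and
Assumption~\ref{Ass_alg}(3) was used only to obtain \eqref{Eq_three}. We have
therefore also proved the following statement.

\begin{coro}\label{Coro_general}
Let $m_{k+1}=\beta m_k+(1-\beta)g_k$ and $x_{k+1}=x_k-\eta_km_{k+1}$, where
$\beta\in[0,1)$ and the learning rates $\eta_k>0$ are chosen by any rule. Suppose
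that Assumption~\ref{Ass_f}(1)--(2), Assumption~\ref{Ass_alg}(1),(2),(4) and
\eqref{Eq_three} hold. Then $\{f(x_k)\}$ converges and every cluster point of
$\{x_k\}$ is stationary.
\end{coro}

The weak Sard property entered only at the end. Without it, the proof gives an
alternative: either both conclusions of the theorem hold, or $\{f(x_k)\}$
diverges and every number strictly between its lower and upper limits is the
value of $f$ at a stationary cluster point.

\section{Applications}

We check that the proof covers the three methods treated in
\cite[Section 4]{HXLT}: DoG, DoWG, and the momentum method LFM introduced there.
Fix $\rho>0$ and $R_0>0$, and put
$R_k=\max\{R_0,\max_{i\le k}\norm{x_i-x_0}\}$. As in \cite{DoG}, the positive
initial radius $R_0$ ensures that the first learning rate is not zero. The rules
are
\begin{align*}
\text{LFM:}&\quad \eta_k=\rho R_k\Big(\varepsilon_0+
 \textstyle\sum_{i=0}^k\norm{m_i}^2\Big)^{-1/2}, && \beta\in[0,1),\\
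\text{DoG:}&\quad \eta_k=\rho R_k\Big(\varepsilon_0+
 \textstyle\sum_{i=0}^k\norm{g_i}^2\Big)^{-1/2}, && \beta=0,\\
\text{DoWG:}&\quad \eta_k=R_k^2\Big(\varepsilon_0+
 \textstyle\sum_{i=0}^kR_i^2\norm{g_i}^2\Big)^{-1/2}, && \beta=0.
\end{align*}

\begin{coro}
Under Assumption~\ref{Ass_f}(1)--(2) and Assumption~\ref{Ass_alg}(1),(2),(4), the
conclusions of Theorem~\ref{Thm_main} hold for LFM, DoG and DoWG.
\end{coro}
\begin{proof}
By Corollary~\ref{Coro_general}, it suffices to verify \eqref{Eq_three}. The
sequence $\{R_k\}$ is positive, non-decreasing and bounded. LFM is \eqref{LFSGD}
with $\mu_k=\rho R_k$, $\tau_k=1$, and $\varepsilon_0$ increased by
$\norm{m_0}^2$, so the proof of Lemma~\ref{Le_rates} applies unchanged.

For DoG and DoWG we have $g_k=m_{k+1}$, so $\eta_k=\mu_k/\sqrt{S_{k+1}}$, where
$(\mu_k,\tau_{k+1})$ equals $(\rho R_k,1)$ and $(R_k^2,R_k^2)$ respectively. As
in Lemma~\ref{Le_rates}, $S_k=O(k)$ and $a_k\to0$. Hence $\sum_k\eta_k=+\infty$,
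and
\[
\frac{\eta_{k+1}}{\eta_k}=\frac{\mu_{k+1}}{\mu_k\sqrt{1+a_{k+1}}}\to1,
\qquad
\norm{x_{k+1}-x_k}^2\le\frac{\mu_k^2}{\tau_{k+1}}\,a_k\to0.\qedhere
\]
\end{proof}

All the arguments are deterministic. Under random reshuffling they apply to every
realization on which the iterates are bounded.

\section{Conclusion}
We have given an elementary proof of the convergence theorem of \cite{HXLT} under
its original hypotheses. The learning-rate rule serves only to ensure
\eqref{Eq_three}. Given these properties, one identity summed over an epoch
removes the momentum and the reshuffling, and one stationarity test yields both
conclusions. Like the original theorem, the result assumes bounded iterates and
gives no rate of convergence.

\end{document}
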